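# Anchored Threats Break the Curse of Multi-Agents for √K Regret in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate correlated equilibrium of an $m$-player Markov game can be learned from polynomially many episodes, but the known algorithms for this task may play far from equilibrium while they learn. When every deployed policy is charged for its equilibrium gap, existing guarantees over $K$ episodes either grow with the number of joint actions, which is exponential in $m$, or have order $K^{2/3}$. We give a self-play algorithm, *Anchored-Threat V-Learning (AT-VL)*, that avoids both losses. With $S$ states, horizon $H$ and at most $A$ actions per player, its regret for coarse correlated equilibrium is $\widetilde O(S(mAH)^{5/2}\sqrt K)$. For correlated equilibrium the bound is larger by a factor $A^3$. These bounds hold with high probability, for adversarial initial states and without a burn-in period, and the algorithm needs only polynomial memory and computation. For a fixed initial state, a variant guarantees that the policy of every episode $k$ has gap $\mathrm{poly}(m,A,S,H)/\sqrt k$, up to logarithms. The deployed policies are history dependent: they punish deviations, and occasionally return to an earlier policy. Together, these two devices prevent exploration at later steps from repeatedly invalidating what has been learned at earlier steps.

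## 1 Introduction

In multi-agent reinforcement learning, $m$ players with action sets of sizes $A_1,\dots,A_m$ act in a common unknown environment. There are $\prod_iA_i$ joint actions, and an algorithm whose cost scales with this number suffers from the *curse of multi-agents*.

For the task of eventually outputting an equilibrium, the curse has been broken. V-learning finds an approximate coarse correlated equilibrium (CCE) or correlated equilibrium (CE) from polynomially many episodes (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). Later algorithms do so with Markov outputs (Daskalakis et al., 2023; Cui et al., 2023; Wang et al., 2023).

Regret is a more demanding criterion. It adds up the equilibrium gaps of the policies that are actually played, so exploration must itself be close to equilibrium. Liu et al. (2021) obtain $\sqrt K$ regret by estimating the outcome of every joint action. Li et al. (2024) pursue the same criterion with a memory-efficient Q-learning method, whose multi-player bound also contains $\prod_iA_i$. They close by asking whether this dependence can be removed without sacrificing their other guarantees.

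The algorithms that avoid the curse give no such regret bound, because their equilibrium guarantee concerns a policy other than the one collecting the data. Running one of them for a while and then committing to its output gives regret of order $K^{2/3}$. Table 1 summarizes the situation, which leaves the following question.

> *Can self-play in general-sum Markov games achieve $\sqrt K$ regret with only polynomial dependence on the number of players, actions, states and steps?*

**Table 1.** CCE regret over $K$ episodes, omitting logarithms, with $A=\max_iA_i$. The rows marked "then commit" are derived from the cited sample complexities and assume a fixed initial state.

| Algorithm | Regret | Polynomial in $m$ | Policies |
|---|---|---|---|
| Multi-Nash-VI (Liu et al., 2021) | $\sqrt{H^4S^2K\prod_iA_i}$ | No | Markov |
| Multi-ME-Nash-QL (as stated by Li et al., 2024) | $\sqrt{H^3SK\prod_iA_i}$ | No | Markov |
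| V-learning (Jin et al., 2021), then commit | $H^2(SA)^{1/3}K^{2/3}$ | Yes | History dependent |
| PReBO (Cui et al., 2023), then commit | $(H^7S^2A)^{1/3}K^{2/3}$ | Yes | Markov |
| **AT-VL (Theorem 1)** | $S(mAH)^{5/2}\sqrt K$ | **Yes** | History dependent |

### 1.1 Contributions

We answer the question affirmatively, using the definitions of policies and equilibria under which V-learning was analyzed.

- **Square-root regret without the curse.** AT-VL attains the optimal exponent of $K$ for both CCE and CE, with a polynomial prefactor (Theorem 1). To our knowledge, no such bound was known for general Markov games. We make no reachability assumption and use no simulator.
- **A guarantee for every episode.** For a fixed initial state, every deployed policy can be made an approximate equilibrium at the rate $k^{-1/2}$ (Theorem 2).
- **A way to decouple the steps.** The stage game at step $h$ depends on the continuation values at step $h+1$, which change whenever that step explores. If each change restarts the preceding step, the number of restarts multiplies from step to step. We define the stage games through *threats*, which only decrease. We then mix in an earlier policy, the *anchor*, with probability $1/(4H)$. As a result, each threat changes only $\widetilde O(H)$ times, however often the later steps change their play.

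Our policies are not Markov, and they use shared randomness and observed actions. We therefore settle the regret question for general policies, but do not retain the Markov property or the Q-table memory bound that Li et al. (2024) also seek.

### 1.2 Related work

**Regret in Markov games.** The regret criterion goes back to Bai and Jin (2020) and Xie et al. (2020) for zero-sum games, and to Liu et al. (2021) for general-sum games. Wang et al. (2023) bound the total gap of a sequence of candidate policies, but that sum excludes the exploratory episodes used to construct them. Foster et al. (2023) prove hardness results for sequences of product policies with small external regret, which is a different requirement.

**Last-iterate convergence.** For zero-sum matrix games with bandit feedback and observed actions, Hait et al. (2026) and Zhang (2026) obtain $t^{-1/2}$ convergence of the played strategies. Deploying an average of earlier iterates, as we do in Theorem 2, is the idea behind the reduction of Cai et al. (2025).

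**Threats and certified policies.** Enforcing equilibria by punishment is classical (Abreu, 1988; Thuijsman and Raghavan, 1997; Littman and Stone, 2005). Solan and Vieille (2002) use it to construct correlated equilibria of stochastic games. These constructions use min-max values or optimal punishments. Learning those values can require a search through the opponents' joint actions, so we use the harshest punishment found so far. Jumping to the policy of an earlier episode is borrowed from the certified policies of Bai et al. (2020). Here the jump has a different purpose, which is to keep the threats stable.

**Ellipsoid methods.** Our stage learner is a statistical version of the ellipsoid-against-hope method of Papadimitriou and Roughgarden (2008). It uses the stationary-distribution argument of Hart and Schmeidler (1989) and shallow cuts (Grötschel et al., 1988). Ellipsoid methods with noisy cuts also appear in bandit convex optimization (Agarwal et al., 2011).

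## 2 Problem Formulation

A general-sum Markov game has $m\ge2$ players, $S$ states, horizon $H$, and action sets $\mathcal A_i=[A_i]$ with $A=\max_iA_i$. At step $h$ and state $s$, a joint action $\mathbf a$ gives player $i$ a reward in $[0,1]$ with mean $r_{h,i}(s,\mathbf a)$. The next state is drawn from $P_h(\cdot\mid s,\mathbf a)$. Rewards and transitions are unknown.

**Policies and value function.** Following Jin et al. (2021), a policy $\pi$ consists of a shared random seed $\omega$ and maps that assign each player an action as a function of $\omega$ and the history $(s_1,\mathbf a_1,\dots,s_h)$. We call this action the player's *recommendation*. Let $V_i^\pi(s)$ be the expected total reward of player $i$ from initial state $s$ when everyone follows the recommendations.

**Deviations and equilibrium gap.** A *CE deviation* of player $i$ chooses each action as a function of the history and the player's current recommendation. A *CCE deviation* uses the history alone. In both cases the other players continue to follow $\pi$, evaluated on the actual history. Writing $V_i^{\phi,\pi_{-i}}$ for the deviator's value, define

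$$\mathrm{Gap}(\pi,s)=\max_{i\in[m]}\ \sup_\phi\ \big(V_i^{\phi,\pi_{-i}}(s)-V_i^\pi(s)\big)_+ ,$$

where $\phi$ ranges over deviations of the chosen type.

**Learning objective.** In episode $k$, the learner deploys a policy $\pi^k$ chosen from past data. An adversary chooses the initial state $s_1^k$. The players follow $\pi^k$, and the learner observes the states, joint actions and rewards.

**Definition 1 (Regret).** For $t\le K$, let $\mathrm{Regret}(t)=\sum_{k=1}^t\mathrm{Gap}(\pi^k,s_1^k)$.

**Notation.** We treat both equilibrium notions at once by setting

$$(n,\chi)=\Big(\sum_iA_i,\ 1\Big)\ \text{ for CCE},\qquad (n,\chi)=\Big(\sum_iA_i^2,\ A\Big)\ \text{ for CE}.$$

Given a failure probability $\delta\in(0,1)$, let

$$\iota=\ln\frac{4mAHK^2}{\delta},\qquad \varepsilon=\frac1K,\qquad \kappa=\frac1{4H},\qquad \beta_N=6\sqrt{\frac{A\iota}{\max\{N,1\}}}.$$

We write $(P_hf)(s,\mathbf a)=\mathbb E_{s'\sim P_h(\cdot\mid s,\mathbf a)}f(s')$. Vector inequalities are entrywise, and $\lesssim$ hides absolute constants.

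## 3 Algorithm and theoretical guarantees

### 3.1 Algorithm description

For each step $h$, state $s$ and player $i$, AT-VL maintains three quantities.

- The *record* $R_{h,i}(s)$ bounds what player $i$ can earn from $(h,s)$ against a Markov punishment policy $\rho^i$.
- The *threat* $U_{h,i}(s)$ is a rarely updated copy of the record.
- The *baseline* $\bar R_{h,i}(s)$ is the value of the record when the anchor was last changed.

Each pair $(h,s)$ also has a *stage learner* for the one-shot game

$$Q_{h,i}(s,\mathbf a)=(r_{h,i}+P_hU_{h+1,i})(s,\mathbf a).\tag{1}$$

The stage learner publishes a distribution $\sigma$ over joint actions, a level $\ell_i\in[0,H]$ for each player, and an error bound $g\ge0$. With high probability, the following hold for every $i$, where $Q_i=Q_{h,i}(s,\cdot)$:

$$\max_{b}\ \mathbb E_{\mathbf a\sim\sigma}Q_i(b,\mathbf a_{-i})\le\ell_i,\tag{2}$$

$$\mathbb E_{\mathbf a\sim\sigma}Q_i(\mathbf a)\ge\ell_i-g,\tag{3}$$

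$$\mathbb E_{\mathbf a\sim\sigma}\big[Q_i(\phi(a_i),\mathbf a_{-i})-Q_i(\mathbf a)\big]\le g.\tag{4}$$

In (4), $\phi:\mathcal A_i\to\mathcal A_i$ is any constant map for CCE and any map for CE.

---

**Algorithm 1: Anchored-Threat V-Learning (AT-VL)**

Initialize $R_{h,i}(s)=\bar R_{h,i}(s)=U_{h,i}(s)=H-h+1$ and $U_{H+1}=0$. Choose the punishments arbitrarily, set the anchor sets $\mathcal J_h(s)=\emptyset$, and start all stage learners.

For each episode $k=1,\dots,K$:

1. For $h=H,\dots,1$ and every state $s$:
   - (a) If any entry of $U_{h+1}$ changed during this pass, restart the learner at $(h,s)$.
   - (b) Read its output $(\sigma,\ell,g)$. For every $i$ with $\ell_i<R_{h,i}(s)$, set $R_{h,i}(s)\leftarrow\ell_i$ and $\rho^i_h(s)\leftarrow\sigma$.
   - (c) If a block of fresh visits to $(h,s)$, as defined below, was completed in episode $k-1$, let $\mathcal J_h(s)$ be the episodes of that block. In that case also set $\bar R_h(s)\leftarrow R_h(s)$ and $U_h(s)\leftarrow R_h(s)$.
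   - (d) For every $i$ with $U_{h,i}(s)>(1-\kappa)R_{h,i}(s)+\kappa\bar R_{h,i}(s)+H\varepsilon$, set $U_{h,i}(s)\leftarrow R_{h,i}(s)$.
2. Call the resulting quantities *table $k$*, and mark them with a superscript $k$. Deploy the policy $\pi^k$ defined below.
3. For every fresh step $h$, give the learner at $(h,s_h)$ the joint action and the vector $Y\in[0,1]^m$, where $Y_i$ is player $i$'s observed reward plus $U^k_{h+1,i}(s_{h+1})$, divided by $H$.

---

**The deployed policy.** The policy $\pi^k$ carries an index $j$, initially equal to $k$. As long as nobody has deviated, it acts as follows at step $h$ and state $s$.

1. If $h\ge2$, it tosses a coin that shows heads with probability $\kappa$. On heads, it replaces $j$ by a uniform element of $\mathcal J_h^j(s)$. If that set is empty, $j$ is kept.
2. It recommends a joint action drawn from $\sigma_h^j(s)$.

The shared seed lets the players compare each observed action with its recommendation. Suppose player $i$ is the first to disobey, breaking ties by the smallest index. At every later step $h'$, the others play their coordinates of a new draw from $\rho^{i,k}_{h'}(s_{h'})$. Player $i$ then receives the constant recommendation $1$. Punishments are never executed during self-play, but they enter the gap of $\pi^k$.

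A step is *fresh* if no coin has shown heads up to and including that step. We number the fresh visits to each $(h,s)$ by $1,2,\dots$. *Block* $e\ge0$ consists of visits $2^e,\dots,2^{e+1}-1$.

**Why the anchor stabilizes the threat.** To deter deviations, the threat must be at least the record. It must also be at most the value of continuing to cooperate, up to the error terms. Exploration keeps lowering the record, and the value of the current policy may fall with it.

The anchor, which is the mixture of the policies indexed by $\mathcal J_h(s)$, is still worth about $\bar R$. Cooperation is therefore worth about $R+\kappa(\bar R-R)$ or more. The threat needs to move only when the *total* drop $\bar R-R$ grows by a factor $1/(1-\kappa)$. Since $\kappa H=1/4$, the anchors cost only a constant factor over the whole horizon.

**The stage learner.** The learner publishes mixtures of product distributions $x=x_1\times\dots\times x_m$, which we call *pieces*. Suppose a piece has been sampled $N$ times. Let $\hat\mu_{i,b}$ be the average of $Y_i$ over its samples with $a_i=b$, or $0$ if there are none. Set

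$$d_{i,b}=\min\Big\{1,\sqrt{\tfrac{8\iota}{Nx_i(b)}}\Big\},\qquad \mu^+_{i,b}=\min\{1,\hat\mu_{i,b}+d_{i,b}\},\qquad \mu^-_{i,b}=\max\{0,\hat\mu_{i,b}-d_{i,b}\},$$

with $d_{i,b}=1$ when $Nx_i(b)=0$. The piece's vector $u\in[-1,1]^n$ of optimistic deviation gains has coordinates

$$u_{i,b}=\mu^+_{i,b}-\sum_ax_i(a)\mu^-_{i,a},\qquad u_{i,a,b}=x_i(a)(\mu^+_{i,b}-\mu^-_{i,a})\quad(a\ne b).$$

Coordinates of the second kind are present only for CE.

Let $\Delta=\{w\in\mathbb R^n:w\ge0,\ \sum w\le1\}$. For $w\in\Delta$, define

$$t_i(a,b)=w_{i,b}+w_{i,a,b},\qquad T_i(a)=\sum_bt_i(a,b),$$

where absent coordinates count as zero. Let $x(w)$ be a piece satisfying

$$\sum_ax_i(a)t_i(a,b)=x_i(b)T_i(b)\qquad\text{for all }i,b.\tag{5}$$

Such a piece exists: take $x_i$ stationary for the stochastic matrix $t_i+\mathrm{diag}(1-T_i)$.

For an ellipsoid $E$ with center $w$, put $\mathrm{wid}_E(v)=\max_{w'\in E}\langle w'-w,v\rangle$. Lemma 5 in Appendix A gives an explicit smaller ellipsoid $\mathrm{Cut}(E,v)$ that contains

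$$\{w'\in E:\langle w'-w,v\rangle\ge-\mathrm{wid}_E(v)/(2n)\}.$$

---

**Algorithm 2: Stage learner**

Start with the unit ball $E\subset\mathbb R^n$ and an empty list of stored pieces $(x^q,u^q)$.

1. While the center $w$ of $E$ is outside $\Delta$, replace $E$ by $\mathrm{Cut}(E,v)$, where $v$ is the inward normal of a violated constraint.
2. Open the *active* piece $x=x(w)$ with $N=0$. Publish $\sigma=x$ and $\gamma=(2n+1)\beta_0$.
3. An action from $\sigma$ is generated by first drawing a piece. If the active piece is drawn, record the sample and increase $N$. Discard all other samples.
4. Whenever $N$ reaches one of $1,2,4,\dots$, recompute $\mu^\pm$ and $u$ for the active piece.
   - (a) If $\mathrm{wid}_E(u)\le2n\beta_N$, find $\lambda\ge0$ with $u+\sum_q\lambda_qu^q\le(2n+1)\beta_N\mathbf 1$. With $p=1/(1+\sum_q\lambda_q)$, publish $\sigma=p(x+\sum_q\lambda_qx^q)$ and $\gamma=p(2n+1)\beta_N$.
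   - (b) Otherwise, store the active piece with its current estimates. If some probability vector $(p_q)$ satisfies $\sum_qp_qu^q\le\varepsilon\mathbf 1$, *finish* by publishing $\sigma=\sum_qp_qx^q$ and $\gamma=\varepsilon$ from now on. If none does, set $E\leftarrow\mathrm{Cut}(E,u)$ and return to line 1.

With each mixture $\sigma=\sum_qp_qx^q$, including the active piece if there is one, also publish

$$\ell_i=H\max_b\sum_qp_q\mu^{+,q}_{i,b},\qquad g=\chi H\gamma.$$

---

Line 4 rests on a dichotomy. Either the active piece is known well enough to shrink the ellipsoid, or the stored pieces can offset its deviation gains, so that sampling it further is cheap.

### 3.2 Main results

**Theorem 1.** *For every Markov game and every adaptively chosen sequence of initial states, with probability at least $1-\delta$, AT-VL satisfies*

$$\mathrm{Regret}(t)\lesssim\chi\,n^2S\sqrt{mA}\,H^{5/2}\iota^2\sqrt t\qquad\text{for all }t\le K.$$

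*In particular, the regret is $O(S(mAH)^{5/2}\iota^2\sqrt K)$ for CCE and $O(A^3S(mAH)^{5/2}\iota^2\sqrt K)$ for CE.*

**Regret and burn-in cost.** The bound holds from the first episode and has no exponential lower-order term. Its dependence on $S$ is the same as that of Multi-Nash-VI. The exponent of $K$ is optimal, since single-agent problems already require regret of order $\sqrt K$ (Domingues et al., 2021). We do not claim that the other exponents are optimal.

**Theorem 2.** *Suppose the initial state $s_1$ is fixed. There is an algorithm whose deployed policies $\hat\pi^k$ satisfy, with probability at least $1-2\delta$,*

$$\mathrm{Gap}(\hat\pi^k,s_1)\lesssim\frac{\chi\,m\sqrt A\,n^3S^2H^{7/2}\iota^{9/2}}{\sqrt k}\qquad\text{for all }k\le K.$$

**Memory and computation.** Both algorithms store $\mathrm{poly}(m,A,S,H,\iota)$ real numbers. Each episode takes polynomially many arithmetic operations, square roots and random draws. In addition, the entire run solves $\mathrm{poly}(m,A,S,H,\iota)$ linear programs of polynomial size. No table indexed by joint actions is formed. These claims and Theorem 2 are proved in Appendix B.

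## 4 Analysis

We prove Theorem 1 in four steps. An empty anchor set $\mathcal J_h^j(s)$ is interpreted as $\{j\}$ throughout.

### Step 1: guarantees of the stage learners

The following lemmas are proved in Appendix A.

**Lemma 1.** *With probability at least $1-3\delta/4$, properties (2)–(4) hold for every learner in every episode.*

To account for the errors, assign a *charge* $c$ to each fresh visit. If the learner has finished, let $c=\chi H\varepsilon$. Otherwise, let $c=\chi H(2n+1)\beta_N$ if the active piece is drawn, and $c=0$ if it is not. Here $N$ is the sample count used in the current publication. The conditional mean of $c$ is exactly $g$, and $c\le15\chi Hn\sqrt{A\iota}$.

**Lemma 2.** *Algorithm 2 is well defined and opens $O(n^2\iota)$ pieces between restarts. A piece that is sampled $N'$ times while active incurs total charge at most $18\chi H(2n+1)\sqrt{A\iota N'}$.*

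### Step 2: bounding the gap of the deployed policy

The records are nonincreasing in $k$. Lines 1(b)–(d) of Algorithm 1 ensure that, at every $(h,s,i)$,

$$R^k\le U^k\le(1-\kappa)R^k+\kappa\bar R^k+H\varepsilon,\qquad \ell^k\ge R^k,\qquad \ell^j\ge\bar R^k\ \text{ for }j\in\mathcal J^k.\tag{6}$$

For the last inequality, note that $\bar R^k$ was copied from the record after all episodes of the anchor block. If no block exists yet, the learner has received no sample, so $\ell^k=H\ge\bar R^k$.

For a family of functions $f_h^j$, define its average over the coin toss by

$$\langle f\rangle_h^j(s)=(1-\kappa)f_h^j(s)+\frac{\kappa}{|\mathcal J_h^j(s)|}\sum_{j'\in\mathcal J_h^j(s)}f_h^{j'}(s).$$

Starting from $\widetilde W_{H+1}^j=0$, define error functions backward in $h$:

$$W_h^j(s)=\min\Big\{H,\ g_h^j(s)+\mathbb E_{\mathbf a\sim\sigma_h^j(s)}(P_h\widetilde W_{h+1}^j)(s,\mathbf a)\Big\},\qquad \widetilde W_h^j=\langle W\rangle_h^j+H\varepsilon.\tag{7}$$

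These functions are used only in the analysis. Those with index $j$ are determined before episode $j$ begins.

**Lemma 3.** *On the event of Lemma 1, $\mathrm{Gap}(\pi^k,s)\le W_1^k(s)$ for all $k$ and $s$.*

*Proof.* Fix $k$ and a player $i$, and omit the subscript $i$ from values. Write $Q_h^j$ for the game (1) with threats $U_{h+1}^j$. By line 1(a), this is the game to which the step-$h$ certificates in table $j$ refer.

*The punishment value.* Let $D_h^{\rm pun}(s)$ be the most that player $i$ can earn from $(h,s)$ against $\rho^{i,k}$. Its recommendations in this mode carry no information. We claim that

$$D_h^{\rm pun}\le R_h^k.\tag{8}$$

We use backward induction, with both sides zero at $H+1$. The claim is trivial at a state whose record still equals $H-h+1$. Otherwise, there is $j\le k$ with $R_h^k(s)=\ell_h^j(s)$ and $\rho_h^{i,k}(s)=\sigma_h^j(s)$. Since

$$D_{h+1}^{\rm pun}\le R_{h+1}^k\le R_{h+1}^j\le U_{h+1}^j,$$

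property (2) gives

$$D_h^{\rm pun}(s)\le\max_b\mathbb E_{\sigma_h^j(s)}Q_h^j(s,b,\mathbf a_{-i})\le\ell_h^j(s).$$

This proves (8).

*Cooperation and deviation values.* Consider step $h$ and state $s$, after the coin toss, with index $j\le k$ and no earlier deviation. Let $V_h^j(s)$ be player $i$'s value if everyone obeys from then on.

Let $D_h^j(s)$ be its optimal value when it may deviate. In defining $D$, we additionally reveal to the player the current index and all random draws of earlier steps. This can only increase its value. The player then faces a Markov decision process, because future recommendations use new randomness.

The corresponding values before the coin toss are $\widetilde V_h^j=\langle V\rangle_h^j$ and $\widetilde D_h^j=\langle D\rangle_h^j$. Both are zero at $H+1$. We prove by backward induction, simultaneously for all $j\le k$, that

$$U_h^j\le\widetilde V_h^j+\widetilde W_h^j,\qquad \widetilde D_h^j\le\widetilde V_h^j+\widetilde W_h^j.\tag{9}$$

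Suppose (9) holds at $h+1$. Fix $s$, write $\sigma=\sigma_h^j(s)$ and $Q=Q_h^j(s,\cdot)$, and put

$$F(\mathbf a)=\big(r_h+P_h(\widetilde V_{h+1}^j+\widetilde W_{h+1}^j)\big)(s,\mathbf a).$$

Then $Q\le F$ by (9), and $\mathbb E_\sigma F=V_h^j(s)+\mathbb E_\sigma P_h\widetilde W_{h+1}^j$. Property (3) gives $\ell_h^j(s)\le\mathbb E_\sigma F+g_h^j(s)$. Since also $\ell_h^j\le H$ and $V_h^j\ge0$, definition (7) yields

$$\ell_h^j\le V_h^j+W_h^j.\tag{10}$$

Next, suppose the player responds to its current recommendation with a map $\phi$, which is constant in the CCE case. There are two cases for each recommended joint action $\mathbf a$.

- If $\phi(a_i)=a_i$, there is no punishment. The player's value is at most $(r_h+P_h\widetilde D_{h+1}^j)(s,\mathbf a)\le F(\mathbf a)$.
- If $\phi(a_i)\ne a_i$, punishment begins at the next step. By (8) and $R^k\le U^j$, the player's value is at most $Q(\phi(a_i),\mathbf a_{-i})$.

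Because $Q\le F$, in both cases the value is at most

$$F(\mathbf a)+Q(\phi(a_i),\mathbf a_{-i})-Q(\mathbf a).$$

Taking expectations and using (4), we obtain $D_h^j(s)\le\mathbb E_\sigma F+g_h^j(s)$. Together with $D_h^j\le H$, this gives

$$D_h^j\le V_h^j+W_h^j.\tag{11}$$

Averaging (11) over the coin toss proves the second part of (9). For the first part, (6) and (10) give

$$U_h^j\le(1-\kappa)R_h^j+\kappa\bar R_h^j+H\varepsilon\le\langle\ell\rangle_h^j+H\varepsilon\le\widetilde V_h^j+\widetilde W_h^j.$$

This completes the induction. There is no coin at step 1, so (11) with $h=1$ and $j=k$ proves the lemma. ∎

### Step 3: counting restarts

**Lemma 4.** *On every run, each threat $U_{h,i}(s)$ changes $O(H\iota^2)$ times. The learners at any one step therefore open at most $M$ pieces in total, where $M=O(mS^2Hn^2\iota^3)$.*

*Proof.* At most $\log_2(K+1)$ blocks are completed at $(h,s)$, so line 1(c) is executed $O(\iota)$ times.

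Between two such executions, $\bar R$ is constant. The quantity $z=\bar R-U$ starts at zero and stays in $[0,H]$. When line 1(d) changes $U$, it replaces $z$ by $z'=\bar R-R$. The test in that line rearranges to

$$(1-\kappa)z'>z+H\varepsilon.$$

Thus the first change makes $z>H/K$, and each later change multiplies $z$ by more than $e^\kappa$. There are at most $1+4H\ln K$ such changes between consecutive executions of line 1(c). This proves the first claim.

The vector $U_{h+1}$ has $mS$ entries, so each of the $S$ learners at step $h$ restarts $O(mSH\iota^2)$ times. Lemma 2 gives the bound on $M$. ∎

The count in Lemma 4 does not involve the number of restarts at later steps. This is what keeps the dependence on $H$ polynomial.

### Step 4: summing the errors

Fix $t\le K$. Let $I_h^k$ indicate that step $h$ of episode $k$ is fresh, and let $c_h^k$ be its charge. Define

$$X_h=\sum_{k\le t}I_h^kW_h^k(s_h^k),\qquad C_h=\sum_{k\le t}I_h^kc_h^k,\qquad X_{H+1}=0.$$

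Lemma 3 gives $\mathrm{Regret}(t)\le X_1$. At most $t$ samples are shared among the pieces at step $h$. Lemmas 2 and 4 and the Cauchy–Schwarz inequality therefore give

$$C_h\le18\chi H(2n+1)\sqrt{A\iota Mt}+\chi H.\tag{12}$$

Condition on everything that precedes the draw from $\sigma_h^k(s_h^k)$ at a fresh step. The next step is fresh with probability $1-\kappa$, independently of the next state. By (7), $W_h^k(s_h^k)$ is at most the conditional mean of

$$c_h^k+\frac{I_{h+1}^k\,\widetilde W_{h+1}^k(s_{h+1}^k)}{1-\kappa},$$

where the second term is zero for $h=H$. This variable lies in $[0,L]$ with $L=15\chi Hn\sqrt{A\iota}+3H$.

Apply the Azuma–Hoeffding inequality and take a union bound over $h$ and $t$. Except with probability $HKe^{-\iota}\le\delta/4$,

$$X_h\le C_h+L\sqrt{t\iota}+\frac1{1-\kappa}\sum_{k\le t}I_{h+1}^k\widetilde W_{h+1}^k(s_{h+1}^k).\tag{13}$$

It remains to control the anchors in the last sum. Fix a state at step $h+1$. Block $e$ contains $2^e$ visits and serves as the anchor for at most $2^{e+1}$ fresh visits. Each of its members therefore has total weight at most $2$ in the anchor averages. The very first visit has an extra weight of $1$, because it is its own anchor. Hence

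$$\sum_{k\le t}I_{h+1}^k\widetilde W_{h+1}^k(s_{h+1}^k)\le(1-\kappa+3\kappa)X_{h+1}+H\varepsilon t\le(1+2\kappa)X_{h+1}+H.$$

Since $\big(\frac{1+2\kappa}{1-\kappa}\big)^H\le\frac43e^{1/2}<3$, unrolling (13) gives

$$X_1\le3\sum_{h=1}^H\big(C_h+L\sqrt{t\iota}+2H\big)\lesssim\chi\,n^2S\sqrt{mA}\,H^{5/2}\iota^2\sqrt t,$$

where the last step uses (12) and Lemma 4. The total failure probability is at most $\delta$. This proves Theorem 1. ∎

## 5 Conclusion

Self-play in an unknown general-sum Markov game can achieve $\sqrt K$ equilibrium regret with polynomial dependence on all parameters, for both CCE and CE. Threats replace the changing continuation values by monotone ones, and anchors make the number of changes to each threat nearly linear in the horizon.

The punishments need not be equilibria themselves, so our guarantee concerns the gap from the initial state and does not imply subgame perfection. It would be interesting to know whether the same rate is possible for history-dependent policies that cannot observe actions, and what the optimal polynomial factors are.

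## Appendix A: Proofs of the lemmas on the stage learner

### A.1 Two auxiliary facts

The first fact is the standard shallow-cut lemma. We include a proof to fix the constant.

**Lemma 5.** *Let $n\ge2$, let $E$ be an ellipsoid with center $w$, and let $v\ne0$. The set*

$$\{w'\in E:\langle w'-w,v\rangle\ge-\mathrm{wid}_E(v)/(2n)\}$$

*lies in an explicit ellipsoid $\mathrm{Cut}(E,v)$ of volume at most $e^{-1/(16n)}\mathrm{vol}(E)$.*

*Proof.* Put $\tau=1/(2n)$. After an affine change of coordinates, the set is $\{y:\|y\|_2\le1,\ y_1\ge-\tau\}$. Its points satisfy $\|y\|_2^2+\tau(y_1+\tau)(y_1-1)\le1$. Completing the square gives

$$(1+\tau)\Big(y_1-\frac{\tau(1-\tau)}{2(1+\tau)}\Big)^2+\sum_{j\ge2}y_j^2\le1+\frac54\tau^2.$$

Take this as the new ellipsoid. Twice the logarithm of the volume ratio is at most

$$\tfrac54n\tau^2-\ln(1+\tau)\le-\tfrac38\tau+\tfrac12\tau^2\le-\tfrac14\tau,$$

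because $\tau\le1/4$. ∎

**Lemma 6.** *If $w\in\Delta$ and $x=x(w)$, then the vector $u$ computed from any $N\ge1$ samples satisfies $\langle w,u\rangle\le\beta_N$.*

*Proof.* By the definition of $u$ and the balance equation (5),

$$\langle w,u\rangle=\sum_i\sum_{a,b}x_i(a)t_i(a,b)(\mu^+_{i,b}-\mu^-_{i,a})=\sum_i\sum_bx_i(b)T_i(b)(\mu^+_{i,b}-\mu^-_{i,b}).$$

Let $|w_i|$ be the sum of player $i$'s coordinates of $w$. Then $T_i(b)\le|w_i|$ and $\sum_i|w_i|\le1$. Moreover,

$$\sum_bx_i(b)(\mu^+_{i,b}-\mu^-_{i,b})\le2\sum_b\sqrt{8\iota x_i(b)/N}\le2\sqrt{8A\iota/N}\le\beta_N.$$

Combining these bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

Define

$$\Omega=\{w'\in\Delta:\langle w',u^q\rangle\ge0\text{ for every stored piece }q\}.$$

**Containment.** Until the learner finishes, $\Omega\subseteq E$. This holds initially, and the cuts in line 1 retain $\Delta\cap E$. In line 4(b), Lemma 6 gives $\langle w,u\rangle\le\beta_N<\mathrm{wid}_E(u)/(2n)$. That cut therefore retains every $w'\in E$ with $\langle w',u\rangle\ge0$.

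**Feasibility of line 4(a).** In this case, containment and Lemma 6 give

$$\max_{w'\in\Omega}\langle w',u\rangle\le\langle w,u\rangle+\mathrm{wid}_E(u)\le(2n+1)\beta_N.$$

The linear program on the left is feasible, since $0\in\Omega$, and bounded. By duality its value is

$$\min\Big\{\zeta\ge0:\ u+\sum_q\lambda_qu^q\le\zeta\mathbf 1\text{ for some }\lambda\ge0\Big\}.$$

The required $\lambda$ therefore exists.

**Number of pieces.** Suppose that at least one piece is stored and the finishing test fails. By the minimax theorem, there is a probability vector $w^*$ with $\langle w^*,u^q\rangle>\varepsilon$ for every stored $q$. Since $u^q\in[-1,1]^n$,

$$(1-\varepsilon/2)w^*+(\varepsilon/2)\Delta\subseteq\Omega.$$

Thus $\mathrm{vol}(E)\ge(\varepsilon/2)^n/n!$ whenever the learner is unfinished. This also holds before any piece is stored, when $\Omega=\Delta$.

The initial volume is at most $2^n$. By Lemma 5, the number of cuts in lines 1 and 4(b) together is at most

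$$16n^2\ln(4n/\varepsilon)\le32n^2\iota.$$

Every piece after the first is preceded by a cut, so there are $O(n^2\iota)$ pieces.

**Total charge.** Suppose the active piece has already been sampled $j\ge1$ times. The current publication uses a count $N\ge j/2$. Its first $N'$ samples therefore cost at most

$$6\chi H(2n+1)\sqrt{A\iota}\,\Big(1+\sum_{j=1}^{N'-1}\sqrt{2/j}\Big).$$

The last factor is at most $1+\sqrt{8(N'-1)}\le3\sqrt{N'}$, which gives the stated bound. ∎

### A.3 Proof of Lemma 1

The threats $U_{h+1}$ are constant between restarts of a learner at step $h$. Conditional on the past when a piece $x$ is first drawn, we may therefore generate its samples in advance as an independent and identically distributed sequence. Since $x$ is a product distribution,

$$\mu_{i,b}:=\mathbb E[Y_i\mid a_i=b]=\frac1H\,\mathbb E_{\mathbf a_{-i}\sim x_{-i}}Q_i(b,\mathbf a_{-i}).$$

When $x_i(b)=0$, we take the last expression as the definition of $\mu_{i,b}$.

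Fix $N$, $i$ and $b$. If $Nx_i(b)\le8\iota$, then $[\mu^-_{i,b},\mu^+_{i,b}]=[0,1]$. Otherwise, the multiplicative Chernoff bound shows that action $b$ occurs at least $Nx_i(b)/2$ times, except with probability $e^{-\iota}$. Conditional on player $i$'s actions, Hoeffding's inequality then gives

$$|\hat\mu_{i,b}-\mu_{i,b}|\le\sqrt{\iota/(Nx_i(b))}\le d_{i,b},$$

except with probability $2e^{-\iota}$.

At most $HK$ pieces are ever sampled, and each is evaluated at no more than $K$ sample sizes. A union bound shows that

$$\mu^-_{i,b}\le\mu_{i,b}\le\mu^+_{i,b}$$

holds for all pieces and evaluations, except with probability $3mAHK^2e^{-\iota}=3\delta/4$. Assume this event.

Every published mixture $\sigma=\sum_qp_qx^q$ satisfies $\sum_qp_qu^q\le\gamma\mathbf 1$. In line 4 this holds by construction. In line 2 it follows from $u\le\mathbf 1$ and $\gamma\ge1$.

Property (2) follows directly from the definition of $\ell_i$. Let $b$ attain the maximum in that definition. Then

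$$\mathbb E_\sigma Q_i\ge H\sum_qp_q\sum_ax_i^q(a)\mu^{-,q}_{i,a}=\ell_i-H\sum_qp_qu^q_{i,b}\ge\ell_i-H\gamma,$$

which proves (3). For constant $\phi$, property (4) follows from (2) and (3). In the CE case, for any $\phi$, the left side of (4) equals

$$H\sum_{a:\phi(a)\ne a}\sum_qp_qx_i^q(a)\big(\mu^q_{i,\phi(a)}-\mu^q_{i,a}\big)\le H\sum_{a:\phi(a)\ne a}\sum_qp_qu^q_{i,a,\phi(a)}\le AH\gamma=g.$$

This proves the lemma. ∎

## Appendix B: Resource bounds and proof of Theorem 2

### B.1 Number of tables, memory and computation

The table can change between episodes only if an active sample count reaches a power of two or a block of visits is completed. Every restart and threat update is caused by one of these events. Call a maximal sequence of consecutive episodes with the same table a *run*. Lemma 4 shows that the number of runs is at most

$$Z=O(HM\iota+SH\iota)=O(mS^2H^2n^2\iota^4).$$

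The deployed policy is constant within a run.

It suffices to store one table per run. An anchor set can be stored as the number of its episodes in each run. Every stage distribution is a mixture of $O(n^2\iota)$ product distributions. The memory and the cost of drawing an action are therefore polynomial.

Linear programs are needed only when a piece is opened or evaluated, which happens $O(HM\iota)$ times. Each has size polynomial in $n$ and $\iota$. The ellipsoid updates are explicit by Lemma 5.

### B.2 Proof of Theorem 2

Run AT-VL as an inner algorithm. Before actual episode $k$, suppose it has completed $t_k$ inner episodes, so that $\pi^1,\dots,\pi^{t_k+1}$ are defined. Let $\nu_k\ge1$ be the number of these indices that belong to the current run.

The deployed policy $\hat\pi^k$ draws $\tau$ uniformly from $[t_k+1]$ as part of its seed and executes $\pi^\tau$. If $\tau$ belongs to the current run, then $\pi^\tau=\pi^{t_k+1}$, and we count the trajectory as inner episode $t_k+1$. Otherwise we discard it. This decision is made before the trajectory is generated, so the inner process has the law of AT-VL. For the analysis, we extend it to $K$ inner episodes.

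The gain of any deviation against a mixture is the average of its gains against the components. On the event of Theorem 1,

$$\mathrm{Gap}(\hat\pi^k,s_1)\le\frac{\mathrm{Regret}(t_k+1)}{t_k+1}\lesssim\frac{\chi\,n^2S\sqrt{mA}\,H^{5/2}\iota^2}{\sqrt{t_k+1}},\tag{14}$$

where the regret is that of the inner algorithm.

It remains to bound $t_k$ from below. Let $\xi_k=1/\nu_k$ if episode $k$ is counted, and $\xi_k=0$ otherwise. Its conditional mean is $1/(t_k+1)$. Within one run, the nonzero values are successively $1,1/2,1/3,\dots$, so

$$\sum_{k\le K}\xi_k\le Z(1+\ln K).$$

Every random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Hence

$$\exp\Big(\sum_{k'\le k}\Big[\frac1{2(t_{k'}+1)}-\xi_{k'}\Big]\Big)$$

is a nonnegative supermartingale with initial value $1$. By Ville's inequality, with probability at least $1-\delta$, simultaneously for all $k\le K$,

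$$\frac{k}{t_k+1}\le\sum_{k'\le k}\frac1{t_{k'}+1}\le2Z(1+\ln K)+2\ln\frac1\delta\lesssim Z\iota.$$

Substituting this bound and the value of $Z$ into (14) proves Theorem 2. ∎
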